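# Delay-Tolerant Vertical Federated Learning with Recursive Backward Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL) every gradient evaluation needs an exchange among the parties, so delay can dominate the training time. For a linear model with $n$ samples, $d$ features, condition number $\kappa$ and delay $\tau$, accelerated mini-batch methods need $O(n+\sqrt{n\kappa}+\tau\sqrt\kappa)$ iterations to halve the error. We propose VFL with recursive backward updating (VFRB). For any smooth convex loss with a ridge regularizer, it needs
$$(\kappa d)^{o(1)}\big(n+\tau+\sqrt{n\kappa}+(\tau\sqrt\kappa)^{4/5}\big)$$
iterations, each exchanging one scalar. When $\kappa=n$, the delay tolerated at essentially no cost rises from $n^{1/2}$ to $n^{3/4}$. We also treat general smooth regularizers and weakly convex problems, and we prove a lower bound for arbitrary protocols. The bounds do not match: the delay term is $\tau(\kappa^2/\tau)^{1/5}$ in the upper bound and $\tau(\kappa^2/\tau)^{1/7}$ in the lower bound, up to the word length.

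## 1 Introduction

Federated learning lets several organizations train a model without pooling their data. In the horizontal setting they own different samples. In the vertical setting they own different features of the same samples, and often only some of them own labels. This paper studies how much a slow network must cost in the vertical setting.

Zhang, Gu, Deng and Huang (2021) introduced the framework VFB² for this setting. A party with labels aggregates a prediction and sends the derivative of the loss backward, and all parties then update asynchronously. Their Theorems 1–3 cover strongly convex problems, and Theorems 4–6 cover nonconvex ones. The strongly convex results have two limitations. First, they assume bounded gradients, which no strongly convex function has on all of $\mathbb R^d$. Second, their step sizes shrink with the target accuracy.

Two approaches give stronger guarantees. The first is acceleration with variance reduction. Zhou, So and Cheng (2021) analyze a lock-free method of this kind. Mini-batch Katyusha (Allen-Zhu 2018) with batch size $\tau$ reduces the delay term to $\tau\sqrt\kappa$. This term is optimal for delayed gradient methods on general smooth objectives (Arjevani, Shamir and Srebro 2020). Chen, Luo and Zhang (2017) prove a related bound for a restricted class of feature-partitioned methods.

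The second approach is sample reuse, and it is the closest to our work. Jin, Karmarkar, Sidford and Wang (2025) minimize a finite sum with $\tilde O(\sqrt{\kappa/k})$ full gradients and $\tilde O(k)$ reused samples. Karmarkar, O'Carroll and Sidford (2026) apply the technique to parallel classification. Neither paper treats VFL, but the first result can be moved there by aggregating the Gram matrix of the reused samples. This gives the third row of Table 1 and already yields our ridge bound when $\tau\ge n$. However, every round then makes a full pass over the data, so nothing is gained from having $\tau<n$.

| Method | Iterations | $\kappa=n,\ \tau=n^{3/4}$ |
|---|---|---|
| Zhou et al., dense data | $n+\sqrt{n\kappa\tau}$ | $n^{11/8}$ |
| Mini-batch Katyusha | $n+\sqrt{n\kappa}+\tau\sqrt\kappa$ | $n^{5/4}$ |
| Jin et al., adapted to VFL | $n+\tau+((n+\tau)\sqrt\kappa)^{4/5}$ | $n^{6/5}$ |
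| **VFRB** | $n+\tau+\sqrt{n\kappa}+(\tau\sqrt\kappa)^{4/5}$ | $n$ |

*Table 1: Worst-case guarantees with a ridge regularizer, omitting logarithmic and $(\kappa d)^{o(1)}$ factors. As in VFB², $\kappa$ refers to the smoothness of individual samples.*

Our contributions are the following.

- We obtain the few rounds of sample reuse together with the low communication of accelerated variance reduction (Theorem 1). This improves polynomially on every other row of Table 1 when $\sqrt n\ll\tau\ll n$ and $n\le\kappa\ll n^3$.
- We obtain the same exponent $4/5$ for weakly convex problems, which include the nonconvex logistic model of Zhang et al. (Theorem 2).
- We prove a lower bound that places no restriction on what the parties compute (Theorem 3).

**Notations.** $\|\cdot\|$ is the Euclidean norm. For a multiset $B$ of indices, $h_B$ is the average of $h_i$ over $i\in B$. We write $f^*=\inf f$ and $\Delta=f(w_0)-f^*$. The symbol $\Gamma(p)$ denotes $p^{C\log p}$ for an absolute constant $C$.

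## 2 Problem Formulation

There are $q$ parties. Party $\ell$ holds the block $(x_i)_{\mathcal G_\ell}$ of every sample $x_i\in\mathbb R^d$ and the block $w_{\mathcal G_\ell}$ of the model. We consider
$$\min_w f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=\phi_i(x_i^\top w)+g(w),\qquad g(w)=\sum_{\ell=1}^q g_\ell(w_{\mathcal G_\ell}).\tag{P}$$
Here $\phi_i=\mathcal L(\cdot,y_i)$ is the loss on label $y_i$. One party that holds the labels acts as the *dominator*. In each *iteration* it may issue one request of the following kinds.

- **Forward.** Each party computes an inner product of two local vectors. The dominator receives the sum through the secure aggregation of VFB².
- **Backward.** The dominator sends $(\vartheta,i)$. Each party adds $\vartheta(x_i)_{\mathcal G_\ell}$ to a local vector.
- **Local.** Each party performs a constant number of vector operations, evaluations of $\nabla g_\ell$, or Gaussian draws.

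Iterations spent waiting are counted. A stochastic step of VFB² takes $O(1)$ requests, whereas Zhang et al. count it as $q$ updates. The two clocks therefore differ by a factor of order $q$.

**Given:** vertically partitioned features, with labels held by the dominator.

**Learn:** an $\epsilon$-accurate solution of (P), stored blockwise, in as few iterations as possible.

## 3 VFRB Framework

VFRB has three components.

**Phased Backward Updating.** A *phase* is a set of requests none of which depends on the result of another. The requests of a phase run asynchronously, and the next phase starts when they have all completed. Backward additions commute, so the iterates do not depend on the order of arrival.

**Recursive Sample Tree.** Each node of a random tree holds a subsample of its parent. A node first uses the accelerated proximal point method (Frostig et al. 2015; Lin, Mairal and Harchaoui 2015) to reduce its problem to better conditioned ones. It passes these to its children with a gradient correction, as in DANE (Shamir, Srebro and Zhang 2014) and the ERM reduction of Agarwal et al. (2020). The leaves are small enough that the dominator can store their Gram matrices and optimize alone. Gram matrices play a similar role in communication-avoiding SGD (Devarakonda and Demmel 2020).

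**Reuse of the Tree.** Aggregating a Gram matrix is expensive, so all calls use the same tree. Later inputs then depend on the tree. Following Jin et al. (2025), we remove this dependence by adding a small random perturbation to each accurate answer.

Recursive preconditioning is known for linear systems (Dereziński and Sidford 2025), where a single spectral approximation serves every right-hand side. General losses have no such approximation. The new part of VFRB is a recursion that works without one, with sample sizes that keep the communication at every depth near $n+\sqrt{n\kappa}$.

## 4 VFL Algorithms with Recursive Backward Updating

The constants $L,\mu,\beta$ and $\kappa=L/\mu$ are defined in Section 5. Fix a real number $k$ and an integer $p$ with
$$1\le k\le\min\{\kappa,\,L/(3\beta)\},\qquad 2^p\ge2^{16}\kappa d.\tag{1}$$
Put $\nu=\max\{k,\min(n,\kappa)\}$ and
$$\kappa_0=\kappa,\qquad \kappa_j=\max\{k,\,4\nu\,2^{-2^j}\}\ \ (j\ge1),\qquad \sigma_j=1/\kappa_j,\qquad p_j=48^jp,\qquad P_j=2^{p_j}.$$
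Let $r\ge1$ be the first positive index with $\kappa_r=k$.

The root of the *sample tree* is $[n]=\{1,\dots,n\}$. A node at depth $j<r$ has $p_{j+1}$ children. Each child consists of $\lceil25\kappa_{j+1}\rceil$ independent uniform draws from its parent.

At a point $w_0$ with $D=\|\nabla f(w_0)\|/L>0$, define
$$h_i(w)=\frac{f_i(w_0+Dw)-D\langle\nabla f_i(w_0),w\rangle}{LD^2}-\frac{\|w\|^2}{2\kappa}=\psi_i(x_i^\top w)+R(w),\tag{2}$$
where
$$\psi_i(t)=\frac{\phi_i(x_i^\top w_0+Dt)-D\phi_i'(x_i^\top w_0)\,t}{LD^2}.$$
The dominator knows $\psi_i$ once it has $x_i^\top w_0$. The function $R$ is separable over the parties and does not depend on $i$.

**Algorithm 1: One stage of VFRB from $w_0$.**

1. Draw a sample tree. Aggregate the Gram matrix $K_S=(x_i^\top x_{i'})_{i,i'\in S}$ of every leaf $S$.
2. Compute $\nabla f(w_0)$ and its norm. If the gradient is zero, return $w_0$.
3. Set $w^+=w_0+D\cdot\mathrm{Solve}\big([n],-\nabla f(w_0)/\|\nabla f(w_0)\|\big)$.
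4. Return whichever of $w_0$ and $w^+$ has the smaller gradient norm.

**Algorithm 2: $\mathrm{Solve}(B,c)$ at depth $j<r$.**

1. Set $a=\sqrt{\sigma_j/\sigma_{j+1}}$, $\eta=\sigma_{j+1}-\sigma_j$, $T=\lceil12p_j/a\rceil$ and $v_{-1}=v_0=0$.
2. For $t=0,\dots,T-1$, draw a fresh $\xi_t\sim N(0,I_d)$ and set
$$\tilde v_t=v_t+\tfrac{1-a}{1+a}(v_t-v_{t-1}),\qquad v_{t+1}=\mathrm{Refine}(B,c+\eta\tilde v_t)+P_j^{-5}\xi_t.$$
3. Return $v_T$.

**Algorithm 3: $\mathrm{Refine}(B,c)$.**

1. Set $u=0$.
2. For each child $S$ of $B$ in turn, set $u\leftarrow\mathrm{Solve}\big(S,\ c+\nabla h_S(u)-\nabla h_B(u)\big)$.
3. Return $u$.

**Algorithm 4: $\mathrm{Solve}(S,c)$ at a leaf.** Start from $u=0$, repeat the following steps $9p_r$ times, and return $u$.

1. The parties form $e=(c-\nabla R(u))/\sigma_r$. The dominator aggregates $x_i^\top e$ for $i\in S$.
2. Let $u^+$ minimize $\frac1{|S|}\sum_{i\in S}\psi_i(x_i^\top w)+\frac{\sigma_r}2\|w-e\|^2$. The dominator finds $\alpha$ such that $\hat u=e+\sum_{i\in S}\alpha_ix_i$ satisfies $\mathbb E\|\hat u-u^+\|\le P_r^{-7}\|e-u^+\|$.
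3. The dominator sends the pairs $(\alpha_i,i)$ backward, and the parties set $u=\hat u$.

Step 2 of Algorithm 4 needs no communication. The vector $u^+-e$ lies in the span of the samples in $S$, and in terms of $\alpha$ the objective is
$$\frac1{|S|}\sum_{i\in S}\psi_i\big(x_i^\top e+(K_S\alpha)_i\big)+\frac{\sigma_r}2\alpha^\top K_S\alpha .$$
Requests for repeated indices are merged throughout.

## 5 Theoretical Analysis

We state the results here and prove them in the Supplementary Materials.

**Assumption 1 (Lipschitz Gradient).** The functions $\phi_i$ and $g$ are differentiable, and each $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded Delay).** Each request is completed by all parties within $\tau\ge1$ iterations. The completion times may depend on the data and on all random choices.

Our $\tau$ is the delay itself. The same symbol in Zhang et al. denotes a squared delay.

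### 5.1 Convergence Analysis for Strongly Convex Problem

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex. The function $g-\frac\mu2\|\cdot\|^2$ has a $\beta$-Lipschitz gradient, and $L\ge3\beta$.

For a convex loss with the ridge regularizer $g=\frac\mu2\|\cdot\|^2$ we have $\beta=0$. In general the last condition is met by enlarging $L$. The constant $L_*$ of Zhang et al. likewise includes the smoothness of the regularizer.

**Theorem 1.** *Under Assumptions 1–3, let $p=16+\lceil\log_2(\kappa d)\rceil$ and let $k$ satisfy (1). A stage of VFRB uses at most*
$$\Gamma(p)\big(n+\sqrt{n\kappa}+k^2\big)\ \text{requests}\qquad\text{in}\qquad\Gamma(p)\sqrt{\kappa/k}\ \text{phases}.$$
*After $s\ge1$ stages, $\mathbb Ef(w_s)-f^*\le2^{-s}\Delta$. With $k=\min\{\kappa,L/(3\beta),(\tau^2\kappa)^{1/5}\}$, VFRB reaches $\mathbb Ef(w)-f^*\le\epsilon<\Delta$ within*
$$\Gamma(p)\Big(n+\tau+\sqrt{n\kappa}+(\tau\sqrt\kappa)^{4/5}+\tau\sqrt{\beta/\mu}\Big)\Big\lceil\log_2\frac\Delta\epsilon\Big\rceil$$
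*iterations. Here $\Gamma(p)=(\kappa d)^{o(1)}$.*

**Remark 1.** For $\beta=0$ and $\kappa\ge n$, all delays up to $n^{5/8}\kappa^{1/8}$ are absorbed by the term $\sqrt{n\kappa}$. A request costs each party $O(1)$ vector operations. The dominator also performs at most $\Gamma(p)k^2\sqrt{\kappa/k}$ scalar operations per stage in the leaves (Lemma 3). The factor $\Gamma(p)$ is subpolynomial but numerically large, so the result is asymptotic.

### 5.2 Convergence Analysis for Nonconvex Problem

**Assumption 4.** We have $f^*>-\infty$. For some $0<\rho\le L$, each $f_i+\frac\rho2\|\cdot\|^2$ is convex and $\nabla g$ is $\rho$-Lipschitz.

The logistic model of Zhang et al. with regularizer $\frac\lambda2\sum_j w_j^2/(1+w_j^2)$ satisfies this with $\rho=\lambda$.

**Theorem 2.** *Under Assumptions 1, 2 and 4, let $\kappa=L/\rho$, $T=\lceil40\rho\Delta/\epsilon\rceil$ and $p=\lceil\log_2(2^{19}d\kappa^2T^2)\rceil$. With probability at least $2/3$, a proximal version of VFRB finds $w$ with $\|\nabla f(w)\|^2\le\epsilon$ within*
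$$\Gamma(p)\Big(T\big(n+\tau+\sqrt{n\kappa}\big)+\big(T\tau\sqrt\kappa\big)^{4/5}\Big)$$
*iterations.*

**Remark 2.** Solving the proximal steps by mini-batch Katyusha gives the delay term $T\tau\sqrt\kappa$. For $\tau<n$, Jiang, Yu and Li (2026) prove $O(n+(\sqrt n+\tau)L\Delta/\epsilon)$ for general smooth finite sums, which is $O(n+T\kappa(\sqrt n+\tau))$. For $\epsilon\le\rho\Delta$, Theorem 2 improves on this when $\kappa\gg\sqrt n$. It offers no gain when $\rho$ is comparable to $L$.

### 5.3 Lower Bound for Arbitrary Protocols

A *$b$-bit protocol with delay $\tau$* has two parties who know all labels and share random coins. In each iteration each party may send $b$ bits, which arrive $\tau$ iterations later. Local computation is unrestricted. At the end each party outputs its own block of the model.

**Theorem 3.** *Let $n\ge\kappa$, $b\tau\ge\kappa^{1/4}$ and $\chi=(\kappa^2/(b\tau))^{1/7}\ge36$. Suppose a $b$-bit protocol with delay $\tau$ achieves*
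$$\mathbb Ef(\hat w)-f^*\le(f(0)-f^*)/\kappa$$
*on every ridge regression problem with $n$ samples, $d\le\kappa$ and $L/\mu\le\kappa$. Then it needs at least $\tau\chi/72$ iterations.*

**Remark 3.** The delay term of Theorem 1 is $(\tau\sqrt\kappa)^{4/5}=\tau(\kappa^2/\tau)^{1/5}$. Both bounds thus depend on the ratio $\kappa^2/\tau$, with exponents $1/5$ and $1/7$. Theorem 1 counts real scalars, as Zhang et al. do, while Theorem 3 counts $b$-bit words. We do not analyze rounding in VFRB.

## 6 Security Analysis

Zhang et al. regard features as protected when infinitely many values are consistent with what the other parties see. VFRB has this property for the whole transcript, even if all other parties collude.

**Theorem 4.** *Let $g=\frac\mu2\|\cdot\|^2$ and start from $w_0=0$. Replace every $(x_i)_{\mathcal G_\ell}$ by $Q(x_i)_{\mathcal G_\ell}$ for an orthogonal matrix $Q$. Then the joint law of all messages is unchanged.*

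*Proof.* Multiply the Gaussian draws of party $\ell$ by $Q$, which preserves their law. By induction every vector stored by this party is multiplied by $Q$. It releases only inner products of such vectors, and these do not change. ∎

This is a weak guarantee. VFRB explicitly discloses Gram entries, and its perturbations are too small to give differential privacy. As in VFB², backward derivatives can leak labels (Li et al. 2022). We claim no improvement in privacy.

## 7 Conclusion

We showed that recursive backward updating reduces the delay term for linear models from $\tau\sqrt\kappa$ to $(\tau\sqrt\kappa)^{4/5}$. It keeps the term $n+\sqrt{n\kappa}$ up to a subpolynomial factor. We also showed that a polynomial dependence on $\kappa^2/\tau$ is unavoidable. The exact exponent remains open, and we have not evaluated the method experimentally.

# Supplementary Materials

## A Preliminaries for Convergence Analysis

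Under Assumptions 1 and 3, each $h_i$ in (2) is convex and $1$-smooth. Moreover $\nabla h_i(0)=\nabla R(0)=0$, and $\nabla R$ is Lipschitz with constant $\beta/L\le\sigma_r/3$. Define
$$W_{B,\sigma}(c)=\arg\min_w\Big\{h_B(w)+\frac\sigma2\|w\|^2-\langle c,w\rangle\Big\}.$$
Then $\|W_{B,\sigma}(c)\|\le\|c\|/\sigma$. For the input $c$ of Algorithm 1, the minimizer of $f$ is $w_0+D\,W_{[n],\sigma_0}(c)$.

**Definition 1.** A procedure at node $B$ is *$P$-accurate for $\sigma$* if, for every fixed $c$ with $\|c\|\le P$, its output is within $1/P$ of $W_{B,\sigma}(c)$ with probability at least $1-1/P$. The probability is over the subtree below $B$ and the fresh coins of the call.

We always have $P\ge2^{16}\kappa d$ and $1/\kappa\le\sigma\le1$. Hence $\|W_{B,\sigma}(c)\|\le P^2$ for these inputs.

The next lemma is a Gaussian form of the reuse argument of Jin et al. (2025).

**Lemma 1.** *Let $\omega$ be a random seed and $W$ a deterministic map. At each of $T$ steps, a process chooses $c_t$ and $s_t>0$ from its earlier answers and receives $A(\omega,c_t)+s_t\xi_t$. Here $\xi_t$ is a fresh standard Gaussian vector, and $A$ may use fresh coins. The ideal process receives $W(c_t)+s_t\xi_t$ instead. For fixed $c$ and $s$, let*
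$$\varepsilon(c,s)=\mathbb E\min\{1,\ \|A(\omega,c)-W(c)\|/(2s)\}.$$
*Then the two sequences of answers have total variation distance at most $\sum_t\mathbb E_{\rm ideal}\,\varepsilon(c_t,s_t)$.*

*Proof.* The distance between $N(u,s^2I)$ and $N(v,s^2I)$ is at most $\min\{1,\|u-v\|/(2s)\}$. Fix $\omega$ and couple the two processes maximally at each step until they first differ. The probability that this happens at step $t$ is at most the expectation of $\min\{1,\|A(\omega,c_t)-W(c_t)\|/(2s_t)\}$ along the ideal process. In that process $(c_t,s_t)$ is independent of $\omega$. Average over $\omega$ and sum over $t$. ∎

## B Convergence Analysis for Strongly Convex Problems

The following lemma replaces spectral approximation. Its proof uses replace-one stability (see Shalev-Shwartz et al. 2010).

**Lemma 2.** *Let $w^*=W_{B,\sigma}(c)$ and $\delta_i(w)=\nabla h_i(w)-\nabla h_i(w^*)$. Define*
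$$V(w)=\big(\mathbb E_{i\sim B}\|\delta_i(w)\|^2\big)^{1/2},\qquad \Psi(w)=V(w)+\sqrt\sigma\,\|w-w^*\|.$$
*Let $S$ consist of $m\ge25/\sigma$ independent uniform draws from $B$. For fixed $u$, the point $u^+=W_{S,\sigma}(c+\nabla h_S(u)-\nabla h_B(u))$ satisfies $\mathbb E\Psi(u^+)\le\frac12\Psi(u)$.*

*Proof.* Write $V=V(u)$. The point $u^+$ minimizes $H_S$, where
$$H_i(w)=h_i(w)+\tfrac\sigma2\|w\|^2-\langle c+\nabla h_i(u)-\nabla h_B(u),w\rangle .$$
We have $\nabla H_i(w^*)=\delta_B(u)-\delta_i(u)$. So $\zeta=\nabla H_S(w^*)$ satisfies $\mathbb E\|\zeta\|^2\le V^2/m$.

Optimality of $u^+$ gives $\zeta+\delta_S(u^+)+\sigma(u^+-w^*)=0$. Take the inner product with $u^+-w^*$ and use the cocoercivity of each $\nabla h_i$:
$$\sigma\|u^+-w^*\|^2+\frac1m\sum_{i\in S}\|\delta_i(u^+)\|^2\le\|\zeta\|\,\|u^+-w^*\|.$$
It follows that
$$\sigma\mathbb E\|u^+-w^*\|^2\le\frac{V^2}{\sigma m}\le\frac{V^2}{25},\qquad V_{\rm in}^2:=\mathbb E\,\frac1m\sum_{i\in S}\|\delta_i(u^+)\|^2\le\frac{V^2}{4\sigma m}\le\frac{V^2}{100}.$$

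Let $V_{\rm out}^2=\mathbb EV(u^+)^2$. Replace the first draw $i$ of $S$ by an independent draw $i'$. Call the new sample $S'$ and the new minimizer $u'$. By strong convexity,
$$\|u^+-u'\|\le\frac{\|\nabla H_{S'}(u^+)\|}\sigma=\frac{\|\delta_{i'}(u^+)-\delta_{i'}(u)-\delta_i(u^+)+\delta_i(u)\|}{\sigma m}.$$
The four terms have $L^2$ norms $V_{\rm out}$, $V$, $V_{\rm in}$ and $V$. Also $\|\delta_{i'}(u^+)\|\le\|\delta_{i'}(u')\|+\|u^+-u'\|$, and by symmetry $\delta_{i'}(u')$ has $L^2$ norm $V_{\rm in}$. Therefore
$$V_{\rm out}\le V_{\rm in}+(V_{\rm out}+V_{\rm in}+2V)/25 .$$
This gives $V_{\rm out}\le V/5$, and so $\mathbb E\Psi(u^+)\le2V/5$. ∎

**Lemma 3.** *At a leaf, Solve is $P_r$-accurate for $\sigma_r$. Step 2 of Algorithm 4 takes $O(k^2p_r)$ scalar operations.*

*Proof.* Write $P=P_r$, $\sigma=\sigma_r$ and $w^*=W_{S,\sigma}(c)$. Since $\psi_i(x_i^\top w)=h_i(w)-R(w)$, each function $\psi_i(x_i^\top w)+\frac\sigma2\|w-e\|^2$ is $3$-smooth and $(2\sigma/3)$-strongly convex. As $\nabla R$ is $(\sigma/3)$-Lipschitz, the map $u\mapsto u^+$ is $\frac12$-Lipschitz. Its fixed point is $w^*$.

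Optimality gives $\|e-u^+\|=\|\nabla(h_S-R)(u^+)\|/\sigma\le P\|u^+\|$. Also $\|u^+\|\le P^2+\frac12\|u-w^*\|$. Hence
$$\mathbb E\|\hat u-w^*\|\le\tfrac23\|u-w^*\|+P^{-4}.$$
Since $(2/3)^9\le2^{-5}$, the expected error after $9p_r$ steps is at most $P^{-3}+3P^{-4}\le P^{-2}$. Markov's inequality gives the first claim.

On $m$ convex $3$-smooth components with a $(2\sigma/3)$-strongly convex average, SVRG halves the expected gap in $O(m+1/\sigma)$ component steps (Johnson and Zhang 2013). Start it at $e$ and run $O(p_r)$ halvings. Each component step takes $O(m)$ operations on $\alpha$ using $K_S$, and $m=O(k)$. ∎

**Lemma 4.** *Let $B$ have depth $j<r$ and put $P=P_j^8$. If Solve at depth $j+1$ is $P^6$-accurate for $\sigma_{j+1}$, then $\mathrm{Refine}(B,\cdot)$ is $P$-accurate for $\sigma_{j+1}$.*

*Proof.* Fix $\|c\|\le P$ and use the notation of Lemma 2 with $\sigma=\sigma_{j+1}$. The function $\Psi$ is $2$-Lipschitz, $\Psi(0)\le2P^2$, and $\|u-w^*\|\le P\Psi(u)$.

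There are $J=6\log_2P$ calls, with outputs $u_1,\dots,u_J$. Let $E_t$ be the event that the first $t$ calls have inputs of norm at most $P^6$ and errors at most $P^{-6}$. The $t$-th child and its subtree are independent of the earlier calls. So Lemma 2 gives
$$\mathbb E[\Psi(u_t)1_{E_t}]\le\tfrac12\mathbb E[\Psi(u_{t-1})1_{E_{t-1}}]+2P^{-6}.$$
By induction,
$$\mathbb E[\Psi(u_t)1_{E_t}]\le2^{1-t}P^2+4P^{-6}.\tag{3}$$

The $t$-th input has norm at most $\|c\|+2\|u_{t-1}\|$. By (3), its expectation on $E_{t-1}$ is at most $P+2P^2+6P^3\le P^4$. Given the child and $u_{t-1}$, this input is fixed and the child's subtree is still fresh. Therefore $\Pr(E_{t-1}\setminus E_t)\le P^{-2}+P^{-6}$.

Finally, (3) and Markov's inequality give $\Pr(E_J,\ \|u_J-w^*\|>1/P)\le3P^{-2}$. The total failure probability is at most $(2J+3)P^{-2}\le1/P$. ∎

**Lemma 5.** *Let $B$ have depth $j<r$ and put $P=P_j$. If $\mathrm{Refine}(B,\cdot)$ is $P^8$-accurate for $\sigma_{j+1}$, then $\mathrm{Solve}(B,\cdot)$ is $P$-accurate for $\sigma_j$.*

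*Proof.* Fix $\|c\|\le P$. Let $H$ be the objective that defines $w^*=W_{B,\sigma_j}(c)$. We first study the ideal process, in which Refine is replaced by $W_{B,\sigma_{j+1}}$.

Suppose $\eta>0$ and set
$$M(v)=\min_w\Big\{\frac{H(w)-H(w^*)}\eta+\frac12\|w-v\|^2\Big\}.$$
This Moreau envelope is $1$-smooth and $a^2$-strongly convex, with minimum $M(w^*)=0$. It satisfies $v-\nabla M(v)=W_{B,\sigma_{j+1}}(c+\eta v)$. Define
$$z_t=v_{t-1}+(v_t-v_{t-1})/a,\qquad \Phi_t=M(v_t)+\tfrac{a^2}2\|z_t-w^*\|^2,\qquad G=\nabla M(\tilde v_t).$$
Then $(1+a)\tilde v_t=v_t+az_t$. A step without noise gives $M(v_{t+1})\le M(\tilde v_t)-\frac12\|G\|^2$ and $z_{t+1}=(1-a)z_t+a\tilde v_t-G/a$. Expanding the square yields
$$\begin{aligned}\Phi_{t+1}\le{}&(1-a)\Big[M(\tilde v_t)+\langle G,v_t-\tilde v_t\rangle+\tfrac{a^2}2\|z_t-w^*\|^2\Big]\\&+a\Big[M(\tilde v_t)+\langle G,w^*-\tilde v_t\rangle+\tfrac{a^2}2\|\tilde v_t-w^*\|^2\Big]\ \le\ (1-a)\Phi_t,\end{aligned}$$
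where the last step uses convexity in the first bracket and strong convexity in the second.

The function $\sqrt M$ is $2^{-1/2}$-Lipschitz. So adding a vector to $v_{t+1}$ changes $\sqrt{\Phi_{t+1}}$ by at most the norm of that vector. With $\Phi_0\le\|w^*\|^2$ we obtain
$$\mathbb E\|v_t-w^*\|\le\frac{\sqrt2}a\Big(e^{-at/2}P^2+\frac{2\sqrt d}aP^{-5}\Big)\le P^3e^{-at/2}+P^{-3}.\tag{4}$$
If $\eta=0$, then $a=1$ and $v_{t+1}=w^*+P^{-5}\xi_t$, so (4) holds directly.

By (4), the ideal output has error above $1/P$ with probability at most $2P^{-2}$. Also $\mathbb E\|c+\eta\tilde v_t\|\le P+6P^3\le P^4$, so an ideal input has norm above $P^8$ with probability at most $P^{-4}$.

Apply Lemma 1, with the subtree below $B$ as the seed. Each step contributes at most $P^{-4}+P^{-8}+\frac12P^{-3}\le P^{-3}$, and $T\le13p_j\sqrt\kappa\le P$. The real process therefore fails with probability at most $3P^{-2}\le1/P$. ∎

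**Lemma 6.** *Step 1 of Algorithm 1 takes one phase and at most $\Gamma(p)k^2$ requests. The other steps take at most $\Gamma(p)\sqrt{\kappa/k}$ phases and $\Gamma(p)(n+\sqrt{n\kappa})$ requests.*

*Proof.* We have $\kappa_j=k$ once $2^j\ge\log_2(4\kappa)$. Thus $2^r\le2p$ and $p_r\le(2p)^6p$. Every factor of the form $(Cp_r)^{O(r)}$ is therefore absorbed by $\Gamma(p)$. There are at most $p_r^r$ leaves, each of size at most $26k$. This proves the first claim.

A call to Solve at depth $j<r$ makes at most $13p_jp_{j+1}\sqrt{\kappa_j/\kappa_{j+1}}$ calls at depth $j+1$. Hence there are at most $(13p_r^2)^j\sqrt{\kappa/\kappa_j}$ calls at depth $j$.

Each call below the root needs one correction $\nabla h_S(u)-\nabla h_B(u)$. This takes $O(1)$ phases and $O(1)$ requests per distinct index of the parent $B$. A leaf call takes a further $O(p_r)$ phases and $O(p_r\min(n,k))$ requests. The bound on phases follows from $\kappa_j\ge k$.

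Up to the factor $\Gamma(p)$, the number of requests is at most
$$n\sqrt{\kappa/\nu}+\sum_{j=1}^{r-1}\kappa_j\sqrt{\kappa/\kappa_{j+1}}+\min(n,k)\sqrt{\kappa/k}.$$
The first term is at most $n+\sqrt{n\kappa}$, and the last is at most $\sqrt{n\kappa}$. If the sum is nonempty, then $\nu=\min(n,\kappa)$. For $1\le j<r$ we have $\kappa_j=4\nu2^{-2^j}$ and $\sqrt{\kappa_{j+1}}\ge2\sqrt\nu\,2^{-2^j}$. So each summand is at most $2\sqrt{\nu\kappa}\le2\sqrt{n\kappa}$. ∎

**Proof of Theorem 1.** We have $P_{j+1}=(P_j^8)^6$. By Lemmas 3–5 and induction from the leaves, Solve at the root is $P_0$-accurate for $\sigma_0$. So, with probability at least $1-1/P_0$,
$$\|w^+-\arg\min f\|\le D/P_0.\tag{5}$$
On this event $\|\nabla f(w^+)\|\le\|\nabla f(w_0)\|/P_0$. Otherwise Step 4 prevents the gradient norm from increasing.

Each stage uses a fresh tree. It therefore multiplies $\mathbb E\|\nabla f\|^2$ by at most $2/P_0\le1/(2\kappa)$. Since $2\mu(f-f^*)\le\|\nabla f\|^2\le2L(f-f^*)$,
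$$\mathbb Ef(w_s)-f^*\le\kappa(2\kappa)^{-s}\Delta\le2^{-s}\Delta .$$

A phase with $m$ requests ends within $m+\tau$ iterations. By Lemma 6, a stage takes at most
$$\Gamma(p)\big(n+\sqrt{n\kappa}+k^2+\tau\sqrt{\kappa/k}\big)$$
iterations. The stated $k$ satisfies $k^2\le(\tau^2\kappa)^{2/5}$ and $\tau\sqrt{\kappa/k}\le\tau+\tau\sqrt{3\beta/\mu}+(\tau^2\kappa)^{2/5}$. ∎

## C Convergence Analysis for Nonconvex Problems

**Proof of Theorem 2.** Let $F_t=f+\rho\|\cdot-w_t\|^2$, with minimizer $w_t^*$. It has the form (P) and satisfies Assumptions 1 and 3, with $(6L,\rho,2\rho)$ in place of $(L,\mu,\beta)$. Condition (1) then holds for
$$k=\min\{\kappa,(T^2\tau^2\kappa)^{1/5}\}.$$

Put $P=2^p$. Draw one sample tree and aggregate its Gram matrices once. For $t=0,\dots,T-1$, run Steps 2–3 of Algorithm 1 on $F_t$ from $w_t$, and set
$$w_{t+1}=w^++D_tP^{-1/2}\xi_t,\qquad D_t=\|\nabla f(w_t)\|/(6L).$$
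If $D_t=0$, set $w_{t+1}=w_t$. Return the iterate with the smallest gradient norm.

By Lemma 6, this takes at most $\Gamma(p)\big(k^2+T(n+\sqrt{n\kappa}+\tau\sqrt{\kappa/k})\big)$ iterations. Substituting $k$ gives the stated bound.

In the ideal process, $w^+$ is replaced by $w_t^*$. By (5) and Lemma 1, the two processes are within total variation distance $T(P^{-1}+\frac12P^{-1/2})\le1/12$.

Consider the ideal process and let $\ell_t=\|w_t^*-w_t\|$. We have $f(w_t^*)\le f(w_t)-\rho\ell_t^2$ and $\|\nabla f(w_t^*)\|=2\rho\ell_t$. Since $F_t$ is $3L$-smooth, $D_t\le\ell_t/2$. The perturbation thus has mean zero and second moment at most $\ell_t^2/(4\kappa^2)$. By smoothness, conditionally on $w_t$,
$$\mathbb Ef(w_{t+1})\le f(w_t)-\tfrac78\rho\ell_t^2,\qquad \mathbb E\|\nabla f(w_{t+1})\|^2\le\tfrac{17}2\rho^2\ell_t^2.$$
Summing gives $\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le10\rho\Delta\le T\epsilon/4$. So the ideal process succeeds with probability at least $3/4$, and the real one with probability at least $2/3$. ∎

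## D Analysis of the Lower Bound

The proof follows the round-by-round scheme for pointer chasing (Nisan and Wigderson 1993), with rotations in place of pointers. We write $\mathcal D(\cdot)$ for relative entropy with respect to the uniform measure on the sphere or group in question.

The first lemma is an entropy form of the Brascamp–Lieb inequality on the rotation group, of the kind established by Barthe et al. (2011). We include the heat-flow proof.

**Lemma 7.** *Let $U\in SO(m)$ be random, with $m\ge3$. Let $u$ be an independent random vector with $\mathbb Euu^\top\preceq\theta I$. For each nonzero value of $u$, put $\delta(u)=\mathcal D(Uu/\|u\|)$. Then $\mathbb E[\|u\|^2\delta(u)]\le2\theta\,\mathcal D(U)$.*

*Proof.* For a smooth positive density $\varphi$ on $SO(m)$, let $\nabla\varphi(V)$ be the antisymmetric matrix such that
$$\tfrac d{dt}\varphi(Ve^{tA})\big|_{t=0}=\tfrac12\langle\nabla\varphi(V),A\rangle$$
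for all antisymmetric $A$. The Fisher information is $I(\varphi)=\frac12\int\|\nabla\varphi\|_F^2/\varphi$.

For a unit vector $e$, let $\varphi_e(V)=\int\varphi(VQ)\,dQ$, where $Q$ ranges over the stabilizer of $e$. If $U$ has density $\varphi$, then $\varphi_e(V)$ is the density of $Ue$ at $Ve$.

By invariance, $\nabla\varphi_e$ vanishes on $e^\perp\times e^\perp$. So $\frac12\|\nabla\varphi_e\|_F^2=\|\nabla\varphi_e\,e\|^2$. Moreover $\nabla\varphi_e(V)e=\int Q\,\nabla\varphi(VQ)\,e\,dQ$. Cauchy–Schwarz now gives $I(\varphi_e)\le\int\|\nabla\varphi\,e\|^2/\varphi$. Hence
$$\mathbb E\big[\|u\|^2I(\varphi_{u/\|u\|})\big]\le2\theta I(\varphi).$$

The heat semigroup commutes with $\varphi\mapsto\varphi_e$. Relative entropy is the integral of Fisher information along the heat flow. If $\mathcal D(U)<\infty$, integrate the last inequality along the flow started from the density of $U$. Otherwise the claim is trivial. ∎

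**Lemma 8.** *Let $\xi$ be a random unit vector in $\mathbb R^m$, and let $\theta=8/m$. There is a function $Z$ of $\xi$ such that*
$$\mathrm{Cov}(\xi\mid Z)\preceq\theta I,\qquad \mathbb E\|\mathbb E[\xi\mid Z]\|^2\le\theta(\mathcal D(\xi)+2).$$

*Proof.* Reveal coordinates of $\xi$ one at a time. If some unit vector orthogonal to the earlier directions has conditional second moment above $\theta$, reveal the coordinate along it. Otherwise stop. Let $Z$ be the list of revealed coordinates, $s$ their number, and $A$ the sum of their squares. By construction, $\mathbb EA\ge\theta\,\mathbb Es$.

The unrevealed part has conditional second moment at most $\theta I$. This gives the covariance bound, and also $\|\mathbb E[\xi\mid Z]\|^2\le A+\theta$.

Now apply the same rule to a uniform unit vector, continuing with arbitrary orthonormal directions after it stops. By rotation invariance, the resulting coordinates $\xi_1,\dots,\xi_m$ have the law of the standard ones. Write a standard Gaussian vector as its norm times an independent uniform vector. Jensen's inequality then gives $\mathbb E_{\rm unif}\exp(\frac m4\sum_{i\le l}\xi_i^2)\le2^{l/2}$. Thus
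$$\mathbb E_{\rm unif}\,e^{mA/4-s}\le\sum_{l\ge0}(\sqrt2/e)^l<e.$$
The variational formula for relative entropy yields $\frac m4\mathbb EA-\mathbb Es\le\mathcal D(\xi)+1$. Since $\mathbb Es\le\frac m8\mathbb EA$, we get $\mathbb EA\le\theta(\mathcal D(\xi)+1)$. ∎

**Lemma 9.** *Let $U_1,\dots,U_J$ be independent and uniform on $SO(m)$, with $m\ge4$. One party holds those of odd index and the other holds those of even index. Put $v_j=U_jv_{j-1}$ for a fixed unit vector $v_0$.*

*Let $M=(M_2,\dots,M_J)$ be a deterministic transcript of at most $C$ bits, in which the holder of $U_j$ sends $M_j$. Let $\hat v$ be a function of $M$ and of the input of the party that does not hold $U_J$. Then, for $\theta=8/(m-1)$ and every real $a$,*
$$\mathbb E\|\hat v-av_J\|^2\ge a^2\,(1-3\theta J-2\theta^2C).$$

*Proof.* We build increasing $\sigma$-fields $\mathcal F_j$ with
$$\sigma(M_{\le j},U_{<j})\subseteq\mathcal F_j\subseteq\sigma(M_{\le j},U_{\le j}),\qquad \mathrm{Cov}(v_j\mid\mathcal F_j)\preceq\theta I .$$
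Each observation we add is a function of one party's input and of earlier observations. The two inputs therefore stay conditionally independent. Write $\bar v_j=\mathbb E[v_j\mid\mathcal F_j]$. We take $\mathcal F_1$ to be trivial, so $\bar v_1=0$.

Given $\mathcal F_j$, let $U=U_{j+1}$. Choose an $\mathcal F_j$-measurable unit vector $e$ parallel to $\bar v_j$, and let $u$ be the projection of $v_j$ onto $e^\perp$. Then $\|u\|\le1$ and $\mathbb E[uu^\top\mid\mathcal F_j]\preceq\theta I$. We add observations in three steps.

*Step 1.* Reveal $M_{j+1}$ and then $Ue$. Both come from the holder of $U$, so the conditional law of $v_j$ is unchanged. Given $Ue$, the matrix $U$ ranges over a translate of $SO(m-1)$. Let $D_j$ be the relative entropy of its conditional law there. By the chain rule and the independence of the rotations,
$$\mathbb ED_j\le I(U;\mathcal F_j,M_{j+1})\le I(U_{j+1};M\mid U_{\le j})=:I_j ,$$
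where $I$ now denotes mutual information. The chain rule also gives $\sum_jI_j\le C$.

*Step 2.* Reveal $U_j$, and hence $v_j$ and $u$. Let $\xi=Uu/\|u\|$, a unit vector in $(Ue)^\perp$, and let $\delta$ be the relative entropy of its conditional law. Lemma 7, applied conditionally on Step 1, gives $\mathbb E[\|u\|^2\delta]\le2\theta I_j$.

*Step 3.* Reveal the observation given by Lemma 8 for the conditional law of $\xi$. If $u=0$, reveal nothing. This defines $\mathcal F_{j+1}$.

We have the orthogonal decomposition $v_{j+1}=\langle v_j,e\rangle Ue+\|u\|\xi$. Its first term and $\|u\|$ are $\mathcal F_{j+1}$-measurable. So $\mathrm{Cov}(v_{j+1}\mid\mathcal F_{j+1})\preceq\theta I$, and
$$\mathbb E\|\bar v_{j+1}\|^2\le\mathbb E\langle v_j,e\rangle^2+\theta\,\mathbb E\big[\|u\|^2(\delta+2)\big]\le\mathbb E\|\bar v_j\|^2+3\theta+2\theta^2I_j .$$
Summing gives $\mathbb E\|\bar v_J\|^2\le3\theta J+2\theta^2C$.

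Given $\mathcal F_J$, the vectors $\hat v$ and $v_J$ are independent. Hence $\mathbb E\|\hat v-av_J\|^2\ge a^2(1-\mathbb E\|\bar v_J\|^2)$. ∎

**Proof of Theorem 3.** Set
$$t=\lfloor\chi/36\rfloor,\qquad J=2t+1,\qquad m=1+\lceil200\sqrt{b\tau t}\,\rceil,\qquad d=(J+1)m,\qquad\lambda=\frac1{4(J+1)^2}.$$
Then $1\le t\le\chi\le\kappa^{1/4}\le b\tau$. Since $\chi^{7/2}=\kappa/\sqrt{b\tau}$ and $17\cdot202\cdot64<36^{7/2}$,
$$17m(J+1)^3\le17\cdot202\cdot64\,\sqrt{b\tau}\;t^{7/2}\le\kappa.\tag{6}$$

*The instance.* Draw $U_1,\dots,U_J$ as in Lemma 9. For $w=(w^{(0)},\dots,w^{(J)})\in\mathbb R^d$, define
$$F(w)=\|w^{(0)}-v_0\|^2+\sum_{j=1}^J\|w^{(j)}-U_jw^{(j-1)}\|^2+\lambda\|w\|^2 .$$
This least-squares problem has $d\le\kappa\le n$ rows, each of squared norm at most $2$. Repeat every row $\lfloor n/d\rfloor$ times and fill the remaining samples with zeros. Let $\gamma=\lfloor n/d\rfloor/n\ge1/(2d)$.

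With loss $\frac12(x_i^\top w-y_i)^2$ and $\mu=\gamma\lambda$, the ridge objective is $f=\frac\gamma2F$. By (6), $L/\mu\le1+2/\mu\le17m(J+1)^3\le\kappa$.

Give the even blocks of features to the first party and the odd blocks to the second. The columns of block $j<J$ involve only $U_{j+1}$. So the first party holds the odd rotations and the second holds the even ones. The second party must output $\hat w^{(J)}$, and it does not hold $U_J$.

*The solution.* Rotating block $j$ by $(U_j\cdots U_1)^{-1}$ shows that the minimizer has blocks $a_jv_j$, with scalars $a_j$ that do not depend on the rotations. The point with blocks $v_j$ gives $F^*\le\lambda(J+1)$. By Cauchy–Schwarz, $(1-a_J)^2\le(J+1)F^*\le\frac14$. So $a_J\ge\frac12$.

*The protocol.* Suppose it runs for at most $t\tau$ iterations, and fix its coins. No word sent in a window of $\tau$ iterations arrives within that window. Each window can therefore be written as two consecutive messages, one from each party. This gives a transcript as in Lemma 9, with $C=2b\tau t$.

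Since $m-1\ge200\sqrt{b\tau t}\ge200t$, we have $3\theta J+2\theta^2C<\frac12$. Lemma 9 gives $\mathbb E\|\hat w^{(J)}-a_Jv_J\|^2\ge\frac18$. By strong convexity and (6),
$$\mathbb EF(\hat w)-F^*\ge\frac\lambda8=\frac1{32(J+1)^2}>\frac1\kappa\ge\frac{F(0)-F^*}\kappa .$$
This holds for every value of the coins, so the protocol misses its guarantee on some instance. It therefore needs more than $t\tau\ge\tau\chi/72$ iterations. ∎
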